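# Sharp Limits of Reflection via Data Splitting in Feature Screening

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Reflection via data splitting (REDS) selects a screening threshold from the signed maximum of two statistics computed on unequal subsamples. For Pearson and Kendall screening, its false discovery guarantee requires $\log p=o(n^{1/3})$. We determine how far this can be improved at a fixed split ratio. For Gaussian Pearson screening with sparse strong signals, the signed maximum loses its level at $\log p\asymp n^{1/2}$. The signed *minimum*, with a cap on the model size, keeps it throughout $\log p=o(n)$. It also tolerates latent factors and uninformative utilities of size $o\{(\log p/n)^{1/2}\}$. We prove this for Pearson, Kendall, Kolmogorov and distance correlation screening, assuming a factor model with independent nondegenerate errors for the uninformative predictors, a diverging number of strong signals, and bounded data for the Pearson and distance correlations. Lower bounds in Gaussian models show that no monotone mirror function improves either range.

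**KEYWORDS**: False discovery rate; Feature screening; Hazard rate; Moderate deviation; Phase transition.

## 1. Introduction

Marginal screening reduces a large collection of predictors $X_1,\ldots,X_p$ to those most strongly associated with a response $Y$ (Fan and Lv 2008). Each predictor has a utility $\omega_j\ge0$, estimated from $n$ independent observations, and is retained if its estimate exceeds a threshold. The null distributions of the estimates are usually unknown and vary with $j$, which makes the threshold hard to calibrate.

Guo et al. (2023) proposed REDS for this purpose. It rescales the estimates from two unequal subsamples, forms their signed maximum, and applies the threshold of Barber and Candès (2015). Only the convergence rate of the estimator must be known. The theory, however, needs the two null tails to agree with vanishing *relative* error at probabilities close to $1/p$. This restricts Pearson and Kendall screening to $\log p=o(n^{1/3})$. Weak dependence is also assumed. The authors left the comparison with other symmetric statistics open, and Tong et al. (2023) applied the method to conditional screening.

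Similar restrictions occur in large-scale $t$-tests. Normal and bootstrap calibrations have been justified for $\log p=o(n^{1/3})$ and $o(n^{1/2})$, respectively (Fan, Hall, and Yao 2007; Liu and Shao 2014). Zou et al. (2020) proved the first range for a reflection procedure and conjectured the second. Symmetric statistics have mainly been compared by power (Dai et al. 2023; Ke, Liu, and Ma 2024; Guo, Lin, and Liu 2026). The minimum is among the magnitudes considered by Dai et al. (2023), but there it carries the sign of a product of two signed estimates, which a nonnegative utility does not supply. Zhang (2026) showed that a common Gaussian factor can drive the false discovery rate (FDR) of a mirror threshold to one half.

In this article we show that the choice of symmetric statistic determines the range of validity. Replacing the maximum by the minimum turns a comparison of tail probabilities into a comparison of hazard rates, which are much more stable. For the two Gaussian models of Section 3.3, with sparse strong signals and a fixed split ratio, the results are as follows.

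| | Signed maximum | Capped signed minimum | Every mirror function |
|---|---|---|---|
| Dimension | valid iff $\log p=o(n^{1/2})$ | valid iff $\log p=o(n)$ | fails if $\log p\ge cn$ |
| Uninformative utility $b_n$ | fails just beyond order $(n\log p)^{-1/2}$ | valid if $b_n=o\{(\log p/n)^{1/2}\}$ | fails at $c(\log p/n)^{1/2}$, $c$ small |
| Equicorrelation $\rho\le1/2$ | $\liminf\mathrm{FDR}\ge1/2$ if $\rho\log p\to\infty$ | valid | |

Under the conditions of Section 3.2, the positive results extend to all four utilities studied by Guo et al. (2023), with unknown and heterogeneous null distributions.

Section 2 describes the procedure. Section 3 gives the guarantees and the lower bounds, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Feature Screening with the Signed Minimum

### 2.1. Reflection Rules

Let $\mathbb H_0=\{j:\omega_j\le b_n\}$ be the uninformative, or null, set. Write $p_0=|\mathbb H_0|$ and $p_1=p-p_0$. The false discovery proportion (FDP) is the fraction of selected predictors that are null, with $0/0=0$. Its mean is the FDR.

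Fix $K>2$ and split the sample into parts of sizes $n_1=n(K-1)/K$ and $n_2=n/K$. Let $\widehat\omega_{jk}\ge0$ be the estimate from part $k$, and put $T_{jk}=n_k^\gamma\widehat\omega_{jk}$, where $\gamma$ is the known rate.

A *mirror function* is a Borel map $f:[0,\infty)^2\to[0,\infty)$ that is symmetric, is nondecreasing in each argument, and satisfies $f(cx,cy)>f(x,y)$ for $c>1$ and $x,y>0$. It may depend on $n$ and $p$. Define
$$W_j=\operatorname{sgn}(T_{j1}-T_{j2})\,f(T_{j1},T_{j2}).$$
Given a level $\alpha\in(0,1)$ and a cap $d\le p$, call $t>0$ *admissible* if
$$1+\#\{j:W_j\le-t\}\le\alpha\,\#\{j:W_j\ge t\},\qquad \#\{j:|W_j|\ge t\}\le d. \tag{1}$$
Let $L$ be the smallest admissible value among the $|W_j|$, or $\infty$ if there is none, and select $\{j:W_j\ge L\}$.

Apart from the treatment of ties, REDS is the case $f=\max$, $d=p$. We propose
$$W_j=\operatorname{sgn}(T_{j1}-T_{j2})\,(T_{j1}\wedge T_{j2}), \tag{2}$$
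with a generous cap such as $d=p^{0.9}$, whose role is to keep the search in the tails. Throughout, $p_1\to\infty$ and $p_1=o(d)$.

### 2.2. Hazard Rates and Power

Suppose that the two statistics of a null predictor have densities $\varphi_k$, tails $H_k$ and hazard rates $h_k=\varphi_k/H_k$. Given $|W_j|=t$, the odds of a positive sign are
$$\frac{\varphi_1(t)\{1-H_2(t)\}}{\varphi_2(t)\{1-H_1(t)\}}\quad\text{for the maximum},\qquad \frac{h_2(t)}{h_1(t)}\quad\text{for the minimum}.$$
The second expression is the classical competing risks formula. Shifting one Gaussian tail by $\nu=o(t)$ multiplies the first by roughly $e^{\nu t}$, but the second only by roughly $1+\nu/t$.

At the recommended value $K=3$, this stability has no first-order cost in the Gaussian detection boundary.

**Proposition 1.** Let $T_{jk}=|n_k^{1/2}\omega_j+N_{jk}|$ with independent standard normal $N_{jk}$. Suppose that $p_1\sim p^{1-\vartheta}$ utilities equal $(2r\log p/n)^{1/2}$, where $0<\vartheta<1$, and the others are zero. The selected fraction of informative predictors has the following limits in probability.

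(i) For the maximum, it tends to one if $r(K-1)/K>\vartheta$ and to zero if $r(K-1)/K<\vartheta$.

(ii) For the minimum, it tends to one if $2r/K>\vartheta$.

## 3. Theoretical Results

### 3.1. General Settings

Put $a=(K-1)^\gamma$.

**Condition 1 (Accuracy and signals).** For some $\delta_n\ge b_n$, $\Pr(\max_{j,k}|\widehat\omega_{jk}-\omega_j|\le\delta_n)\to1$. The set $\mathcal C=\{j:\omega_j>3a\delta_n/(a-1)\}$ has size $\beta_n\to\infty$.

Write $\bar t=2an_2^\gamma\delta_n/(a-1)$.

**Condition 2 (Matching overshoots).** There are a $\sigma$-field $\mathcal G$ and a number $\underline t\in(0,\bar t]$ with the following properties, where $H_{jk}(t)=\Pr(T_{jk}\ge t\mid\mathcal G)$.

(i) Given $\mathcal G$, $T_{j1}$ and $T_{j2}$ are independent for each null $j$, and each null $W_j$ is independent of all but at most $r_n=o(\beta_n)$ null $W_l$.

(ii) With probability tending to one, $\sum_{j\in\mathbb H_0}H_{j1}(\underline t)H_{j2}(\underline t)\ge2d$.

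(iii) There are continuous distribution functions $F_{jt}$ such that
$$\sup\big|\Pr(T_{jk}\le x\mid T_{jk}\ge t,\mathcal G)-F_{jt}(x)\big|=o_p(1).$$
The supremum is over $x$, $k$, $j\in\mathbb H_0$ and $t\in[\underline t,\bar t]$ with $H_{j1}(t)H_{j2}(t)>0$.

**Remark 1.** Condition 1 follows Guo et al. (2023), with a larger signal constant. Condition 2(i) is a conditional version of the assumption in their Theorem 3(i). The main change is Condition 2(iii), which allows $H_{j1}(t)/H_{j2}(t)$ to tend to zero or infinity.

**Theorem 1.** Under Conditions 1–2, rule (1)–(2) selects all of $\mathcal C$ with probability tending to one, and $\mathrm{FDP}\le\alpha+o_p(1)$. Hence $\limsup\mathrm{FDR}\le\alpha$. If also $\beta_n/p_1\to1$, then $\mathrm{FDP}\to\alpha$ in probability.

### 3.2. Examples

Suppose that the observations are iid and that
$$X_j=\boldsymbol\lambda_j^\top\mathbf F+\varepsilon_j,\qquad j\in\mathbb H_0. \tag{3}$$
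Here $\mathbf F$ is unobserved, has fixed dimension, and may depend on $Y$. The $\varepsilon_j$ are mutually independent and independent of $U=(Y,\mathbf F)$. Their laws may vary with $j$ and $n$. The informative predictors may be arbitrarily dependent on everything else. We take $\gamma=1/2$ and fix a constant $B$.

**Example 3.1.** Let $\omega_j$ be the absolute Pearson correlation (Fan and Lv 2008) or the unsquared distance correlation (Li, Zhong, and Zhu 2012), estimated by its empirical version. Assume that $Y$ and all $X_j$ are bounded by $B$ and have variances at least $1/B$. Assume also that $\operatorname{var}(\varepsilon_j)\ge1/B$ for null $j$.

**Example 3.2.** Let $\omega_j$ be the absolute value of Kendall's tau (Li et al. 2012). Put $k_j(x,y)=\mathbb E\{\operatorname{sgn}(x-X_j)\operatorname{sgn}(y-Y)\}$. Assume that $\mathbb E\operatorname{var}\{k_j(X_j,Y)\mid U\}\ge1/B$ for null $j$.

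**Example 3.3.** Let $Y\in\{0,1\}$, and let $\omega_j$ be the Kolmogorov distance between the two conditional laws of $X_j$ (Mai and Zou 2013). Assume that $\operatorname{var}(Y)\ge1/B$ and that $\sup_x\mathbb E\operatorname{var}\{\mathbb I(X_j\le x)\mid U\}\ge1/B$ for null $j$. Discrete predictors are allowed.

**Theorem 2.** Consider any of Examples 3.1–3.3 under (3). Suppose that, for a fixed $\zeta>0$,
$$\log p=o(n),\qquad b_n=o\{(\log p/n)^{1/2}\},\qquad d\le p^{1-\zeta}.$$
There is $C_0=C_0(B,K)$ such that, if the size $\beta_n$ of $\mathcal C=\{j:\omega_j>C_0(\log p/n)^{1/2}\}$ diverges, all conclusions of Theorem 1 hold.

The procedure estimates neither the factors nor the null distributions. The proof rests on Lemma A.2, which gives the overshoot law of a perturbed empirical supremum throughout the moderate deviation range, without a relative approximation to the tail itself.

### 3.3. Lower Bounds

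We use three models, each with $\gamma=1/2$.

- **Model A.** The response and the null predictors are independent standard normal variables. The statistic is the absolute sample correlation.
- **Model B.** The response is a fair random sign, and $X_j=\omega_jY+\rho^{1/2}F+(1-\rho)^{1/2}\varepsilon_j$ with $0\le\rho\le1/2$. Here $F$ and the $\varepsilon_j$ are independent standard normal variables, independent of $Y$. Null predictors have $\omega_j=b_n$. The statistic is the absolute sample mean of $X_jY$.
- **Model C.** The binary labels are fixed and balanced within each subsample. The null predictors are independent, with continuous laws that do not depend on the label. The statistic is the Kolmogorov distance.

In this subsection, $p_1\le p^{1-\zeta}$ for a fixed $\zeta>0$, and the signals are strong in the following sense:

**(S)** With probability tending to one, every informative $j$ has $T_{j1}>T_{j2}$ and $T_{jk}\ge\max_{l\in\mathbb H_0}T_{lk}$ for $k=1,2$.

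This holds if the informative utilities are close enough to one in Models A and C, or large enough in Model B. Unless stated otherwise, any cap with $p_1=o(d)$ is allowed, including $d=p$.

**Theorem 3.** (i) Consider Model A with $\log p\ge cn$ for a fixed $c>0$. Alternatively, consider Model B with $\rho=0$ and $b_n=c(\log p/n)^{1/2}$ for a sufficiently small fixed $c>0$. There is $\eta=\eta(c,\zeta,K,\alpha)>0$ such that, for *every* sequence of mirror functions,
$$\Pr(\mathrm{FDP}\ge\alpha+\eta)\to1.$$

(ii) Consider Model A with $\log p=o(n)$, or Model B with $b_n=o\{(\log p/n)^{1/2}\}$ and any $\rho\le1/2$. The signed minimum with $d\le p^{1-\zeta}$ has $\mathrm{FDP}\to\alpha$ in probability.

Thus the minimum attains the largest possible ranges. The next theorem shows how much earlier the maximum stops. Put $\ell=\log(p/p_1)$ and $\kappa=K(K-2)/(K-1)$.

**Theorem 4.** Let $f=\max$.

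(i) Suppose that $\log p=o(n)$ and $\ell^2/n\to\chi\in[0,\infty]$. In Model A,
$$\mathrm{FDP}\to\min(1,\alpha e^{\kappa\chi})\quad\text{in probability}.$$
In Model C, $\mathrm{FDP}\ge\min(1,\alpha e^{\kappa\chi/3})-o_p(1)$.

(ii) In Model B with $\rho=0$ and $(n\log p)^{-1/2}\ll b_n\ll(\log p/n)^{1/2}$, $\mathrm{FDP}\to1$ in probability.

(iii) In Model B with $b_n=0$ and $\rho\log p\to\infty$, $\liminf\mathrm{FDR}\ge1/2$.

Part (iii) uses the common factor mechanism described by Zhang (2026). It is included for contrast with Theorem 3(ii).

**Remark 2.** The hard-thresholding variant of Guo et al. (2023) keeps the number of selections and reranks by the full-sample statistic. Under (S), a rule that makes a false discovery already selects every informative predictor. Reranking cannot then reduce its FDP, so all our lower bounds apply to that variant. Their Proposition 4 allows the Kolmogorov filter any exponent of $n$ below one for $\log p$. For class-balanced splits this range is too wide, since Model C with $\log p=n^{3/5}$ has FDR tending to one.

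## 4. Concluding Remarks

For Gaussian Pearson screening at a fixed split ratio, the critical exponent is $1/2$ for REDS and $1$ for the best reflection rule. Reaching the larger exponent takes no additional computation.

The lower bounds concern rules of the form (1) with fixed $K$. They do not cover a vanishing imbalance between the subsamples, more than two subsamples, or methods that know the null law. The positive results are asymptotic and require conditional independence or sparse conditional dependence. The effect of a latent factor on the hazard ratio is of order $(\log p)^{-1/2}$ in Model B, so convergence may be slow. We have not studied finite-sample performance numerically.

## Appendix: Proofs

Let $N_\pm(t)=\#\{j\in\mathbb H_0:\pm W_j\ge t\}$ and $\mu_\pm(t)=\mathbb E\{N_\pm(t)\mid\mathcal G\}$. The positive constants $c$ and $C$ may change from line to line. If $t$ is admissible, every $j$ with $W_j\ge t$ is selected, and so
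$$\mathrm{FDP}\ge N_+(t)/\{p_1+N_+(t)\}. \tag{A.1}$$

**Lemma A.1.** Suppose that, given $\mathcal G$, each null $W_j$ is independent of all but at most $r\ge1$ null statistics. If $r/M\to0$, then
$$\sup_{t>0}\frac{|N_\pm(t)-\mu_\pm(t)|}{M+\mu_\pm(t)}=o_p(1).$$

*Proof.* Condition on $\mathcal G$, fix $\epsilon\in(0,1)$, and put $z_l=\epsilon M(1+\epsilon)^l$ for $l\ge0$. The null count of any set has variance at most $r$ times its mean.

Consider the half-lines $[t,\infty)$ with $\mu_+(t)\in[z_l,z_{l+1})$. Their union and intersection have mean counts in $[z_l,z_{l+1}]$. By Chebyshev's inequality, both counts are within $\epsilon z_l$ of their means, except with probability at most $4r/(\epsilon^2z_l)$. Treat the union of the half-lines with $\mu_+(t)<z_0$ in the same way. The exceptional probabilities sum to $O(r/M)$. Outside these events, monotonicity gives $|N_+-\mu_+|\le2\epsilon(M+\mu_+)$ for all $t$. The negative side is identical. □

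**Proof of Theorem 1.** Work on the accuracy event of Condition 1. Null predictors have $|W_j|\le2n_2^\gamma\delta_n<\bar t$. If $T_{j1}\le T_{j2}$, then $a(\omega_j-\delta_n)\le\omega_j+\delta_n$, which implies $T_{j2}\le\bar t$. Every $j\in\mathcal C$ has $T_{j2}>\bar t$, and therefore $W_j>\bar t$. A threshold just above $\bar t$ is thus admissible for large $n$, and $\mathcal C$ is selected.

Suppose two independent variables have distribution functions within $\epsilon$ of the same continuous one. Then each exceeds the other with probability within $2\epsilon$ of $1/2$. Conditioning on $T_{j1}\wedge T_{j2}\ge t$ preserves independence, so Condition 2(iii) gives
$$\mu_\pm(t)=\{1/2+o_p(1)\}\sum_{j\in\mathbb H_0}H_{j1}(t)H_{j2}(t) \tag{A.2}$$
uniformly on $[\underline t,\bar t]$.

Apply Lemma A.1 with $M=\beta_n$. By Condition 2(ii), the cap excludes all $t\le\underline t$ with probability tending to one. Let $N\ge\beta_n$ be the number selected. Then $N_-(L)\le\alpha N$ and $N_+(L)\le N$. Both counts vanish if $L>\bar t$. Otherwise (A.2) and Lemma A.1 give $N_+(L)=N_-(L)+o_p(N)$. This proves the upper bound.

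Now suppose that $\beta_n/p_1\to1$, and fix $0<x<\alpha/(1-\alpha)$. We have $\mu_+(\underline t)\gg p_1$. Since $N_+(\bar t)=0$, we also have $\mu_+(\bar t)=o_p(p_1)$. By Condition 2(iii), the relative jumps of $\mu_+$ between these points are $o_p(1)$. Hence some $t$ has $N_\pm(t)=\{x+o_p(1)\}p_1$. At this $t$, the two counts in the first inequality of (1) are $\{x+o_p(1)\}p_1$ and $\{1+x+o_p(1)\}p_1$, so $t$ is admissible. Apply (A.1) and let $x\uparrow\alpha/(1-\alpha)$. □

**Proof of Proposition 1.** For the maximum, take $t^2=2\vartheta'\log p$ with $\vartheta<\vartheta'<r(K-1)/K$. For the minimum, take $t^2=\vartheta'\log p$ with $\vartheta<\vartheta'<2r/K$. In both cases, the expected number of nulls with $|W_j|\ge t$ is $O(p^{1-\vartheta'})=o(p_1)$. Each informative predictor has $W_j\ge t$ with probability tending to one. Thus $t$ is admissible with probability tending to one.

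For the negative assertion, take $t^2=2\vartheta'\log p$ with $r(K-1)/K<\vartheta'<\vartheta$. Only $o_p(p_1)$ informative statistics exceed $t$. At every smaller threshold $\mu_+=\mu_-\gg p_1$, so Lemma A.1 shows that none is admissible. □

The next lemma is the main analytic step. Stein identities were used for Cramér-type moderate deviations by Chen, Fang, and Shao (2013). Here we use one to compare a tail with its own translate.

**Lemma A.2.** For each $m$, let $\xi_1,\ldots,\xi_m$ be independent. Let $g_{\theta i}=g_{\theta i}(\xi_i)$ be centered and bounded by $B$, with $\theta$ in a countable set. Put
$$Z_\theta=m^{-1/2}\sum_ig_{\theta i},\quad \sigma^2=\sup_\theta\operatorname{var}Z_\theta,\quad M=\sup_\theta(Z_\theta+\nu_\theta),\quad T=M+R,$$
where the $\nu_\theta$ are constants and $R$ is a function of the $\xi_i$. Let $t\to\infty$ with $t=o(m^{1/2})$. Assume the following.

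(a) $\sigma\ge1/B$ and $\mathbb E\sup_\theta|Z_\theta|\le B$. For each $\eta>0$, $\{Z_\theta\}$ has an $\eta$-net in $L^2$ whose size is bounded in $m$.

(b) $\sup_\theta|\nu_\theta|=o(t)$.

(c) There are $R^{(i)}$, not depending on $\xi_i$, with $m^{1/2}|R-R^{(i)}|\le B$. For all $\delta,A>0$,
$$\Pr(|R|>\delta t)+\max_i\Pr(m^{1/2}|R-R^{(i)}|>\delta)=o(e^{-At^2}).$$

Then $\Pr(T\ge t)\ge\exp[-\{1+o(1)\}t^2/(2\sigma^2)]$ and, for each $y\ge0$,
$$\Pr(T\ge t+y\sigma^2/t)/\Pr(T\ge t)\to e^{-y}.$$

*Proof.* Rescale so that $\sigma=1$. All estimates below are uniform in $u\in[t,t+y/t]$. Choose $\theta$ with $\operatorname{var}Z_\theta\to1$. Kolmogorov's exponential bounds (Stout 1974, Theorem 5.2.2) give $\log\Pr(Z_\theta\ge xt)\sim-x^2t^2/2$ for fixed $x>0$. With (b) and (c), this yields
$$\Pr(T\ge u)\ge e^{-\{1+o(1)\}t^2/2}. \tag{A.3}$$
Fix a small $\delta>0$. Call a quantity *negligible* if it is $O(e^{-(1+c)t^2/2})$ for some $c=c(\delta)>0$. Constants in $O(\delta)$ terms do not depend on $\delta$.

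*Step 1: a regular event.* Take a $\delta/2$-net $\mathcal V$, and let $v(\theta)\in\mathcal V$ approximate $\theta$. Let $\Omega$ be the event on which:

1. $|R|\le\delta t$ and $\sup_\theta|Z_\theta-Z_{v(\theta)}|\le\delta t$;
2. $\max_{v\in\mathcal V}|Z_v|\le(1+\delta)t$;
3. all $v,v'\in\mathcal V$ with $Z_v+Z_{v'}\ge2(1-5\delta)t$ satisfy $\operatorname{cov}(Z_v,Z_{v'})\ge1-24\delta$;
4. $|m^{-1}\sum_ig_{vi}g_{\theta i}-\operatorname{cov}(Z_v,Z_\theta)|\le\delta$ for all $v\in\mathcal V$ and all $\theta$.

We check that $\Pr(\Omega^c)$ is negligible. Theorem 1.1 of Klein and Rio (2005) concerns a countable supremum $Q$ of sums of independent centered variables in $[-1,1]$, with maximal variance $V$. It states that
$$\Pr(Q\ge\mathbb EQ+x)\le\exp\{-x^2/(2V+4\mathbb EQ+3x)\}.$$
Together with (c), it bounds the failure probability of item 1 by $e^{-\{2+o(1)\}t^2}$.

Items 2 and 3 follow from Bernstein's inequality. Indeed, a pair with smaller covariance has $\operatorname{var}(Z_v+Z_{v'})\le4(1-12\delta)$, and $(1-5\delta)^2>1-12\delta$. For item 4, symmetrization, contraction and (a) bound the expected supremum by $O(m^{-1/2})$. The bounded differences inequality then gives failure probability $O(e^{-cm})$.

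*Step 2: smoothing.* Put
$$\psi(x)=\{1+e^{-t(x-u)/\delta}\}^{-1},\qquad J=\mathbb E\psi(T),\qquad I=\mathbb E\psi'(T).$$
We have $\psi'=(t/\delta)\psi(1-\psi)$ and $|\psi''|\le(t/\delta)\psi'$. In particular, $I\le tJ/\delta$. By (A.3), a negligible quantity times any power of $t$ is $o(J)$.

Let $\Omega'=\Omega\cap\{T\ge(1-\delta)t\}$. Since $\psi\le e^{-t^2}$ below $(1-\delta)t$, the quantity $\mathbb E\{\psi(T)\mathbb I(\Omega'^c)\}$ is negligible.

Define $w_v=e^{Z_v}/\sum_{v'\in\mathcal V}e^{Z_{v'}}$ and $S=\sum_vw_vZ_v$. Then $S$ is within $\log|\mathcal V|$ of $\max_vZ_v$. On $\Omega'$, this maximum lies in $[(1-4\delta)t,(1+\delta)t]$. Every fixed moment of $\max_v|Z_v|$ is bounded, so Hölder's inequality with a large exponent makes the contribution of $\Omega'^c$ negligible. Therefore
$$\mathbb E\{S\psi(T)\}=tJ\{1+O(\delta)\}. \tag{A.4}$$

*Step 3: a Stein identity.* A superscript $(i)$ means that the $i$th summand is deleted from every $Z_\theta$ and that $R$ is replaced by $R^{(i)}$. Put $D_i=m^{1/2}(T-T^{(i)})$, so that $|D_i|\le2B$. We have $w_v/w_v^{(i)}=1+O(m^{-1/2})$. Also, $\psi'$ varies by a factor $1+o(1)$ between $T$ and $T^{(i)}$. Since $g_{vi}$ is centered and independent of $w_v^{(i)}$ and $T^{(i)}$,
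$$\begin{aligned}\mathbb E\{S\psi(T)\}&=m^{-1/2}\sum_{i,v}\mathbb E\big[g_{vi}w_v^{(i)}\{\psi(T)-\psi(T^{(i)})\}\big]+O(J)\\&=m^{-1}\sum_{i,v}\mathbb E\{\psi'(T)w_vg_{vi}D_i\}+o(tJ).\end{aligned} \tag{A.5}$$

*Step 4: linearization.* We use the self-bounding property of suprema. Choose a measurable $\theta^*$ attaining $M$ to within $1/m$, and put $\Delta_i=m^{1/2}(M-M^{(i)})$. Then $\Delta_i\le g_{\theta^*i}+m^{-1/2}$.

By Jensen's inequality, the mean of $\Delta_i$ over $\xi_i$ is nonnegative. Replacing $\psi'(T)$ by $\psi'(T^{(i)})$ therefore gives $\mathbb E\{\psi'(T)\Delta_i\}\ge-o(tJ)$, uniformly in $i$. Hence
$$m^{-1}\sum_i\mathbb E\{\psi'(T)|g_{\theta^*i}-\Delta_i|\}\le m^{-1/2}\mathbb E\{\psi'(T)Z_{\theta^*}\}+o(tJ)=o(tJ).$$
The last step uses $|Z_{\theta^*}|\le2t$ on $\Omega$ and $|Z_{\theta^*}|\le Bm^{1/2}$ everywhere.

By (c), $\mathbb E\{\psi'(T)|D_i-\Delta_i|\}\le\delta I+o(J)$. We may thus replace $D_i$ by $g_{\theta^*i}$ in (A.5), with error $O(\delta I)+o(tJ)$.

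On $\Omega'$ we have $Z_{v(\theta^*)}\ge(1-4\delta)t$. The indices with $Z_v<(1-5\delta)t$ have total weight at most $|\mathcal V|e^{-\delta t}$. For every other $v$, items 3 and 4 give $m^{-1}\sum_ig_{vi}g_{\theta^*i}=1+O(\delta)$. Consequently,
$$\mathbb E\{S\psi(T)\}=I\{1+O(\delta)\}+o(tJ).$$

*Step 5: conclusion.* Comparison with (A.4) gives $I=tJ\{1+O(\delta)\}$. Since $dJ/du=-I$, integration gives $J(t+y/t)/J(t)=e^{-y\{1+O(\delta)\}}$. Finally,
$$|\mathbb I(x\ge u)-\psi(x)|\le2\psi(x)\{1-\psi(x)\}=2\delta\psi'(x)/t,$$
so $\Pr(T\ge u)=J(u)\{1+O(\delta)\}$. Let $\delta\downarrow0$. □

**Proof of Theorem 2.** Take $\mathcal G=\sigma(U_1,\ldots,U_n)$, so that Condition 2(i) holds with $r_n=1$. We verify Lemma A.2 conditionally on $\mathcal G$, for a subsample of size $m\in\{n_1,n_2\}$ and $t\asymp(\log p)^{1/2}$.

Intersections of at most four half-spaces form a VC class. Hence:

(V) The empirical measure of the $U_i$ has error $O_p(m^{-1/2})$, uniformly over indicators of such intersections and over their mixtures.

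*Examples 3.1 and 3.3.* Suppress $j$, and let $\Gamma_{XY}(s,u)=\operatorname{cov}\{\mathbb I(X\le s),\mathbb I(Y\le u)\}$. Each utility has the form $\omega=\|\Gamma_{XY}\|/D$.

- For Pearson correlation, $\|\Gamma\|=|\iint\Gamma|$ on $[-B,B]^2$, by Hoeffding's covariance identity.
- For distance correlation, $\|\cdot\|$ is the $L^2$ norm on that square, because $|x-x'|=\int\{\mathbb I(x\le s)-\mathbb I(x'\le s)\}^2ds$.
- For the Kolmogorov distance, $\|\cdot\|$ is the supremum norm.

In the first two cases $D=(\|\Gamma_{XX}\|\|\Gamma_{YY}\|)^{1/2}$, and in the third $D=\|\Gamma_{YY}\|$. In all cases $1/C\le D\le C$. Moreover, $\|\Gamma\|=\sup_\theta\int\Gamma\,d\pi_\theta$ for a countable symmetric family of signed measures of total variation at most $C$.

The estimates use the empirical kernels. The VC bound and bounded differences give, for every $j$,
$$\Pr(|\widehat\omega-\omega|>x)\le Ce^{-cmx^2}. \tag{A.6}$$
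Thus Condition 1 holds with $\delta_n=C(\log p/n)^{1/2}$, which defines $C_0$.

For null $j$, let $P_i(s)=\Pr(X_i\le s\mid\mathcal G)$ and $y_i(u)=\mathbb I(Y_i\le u)-\widehat F_Y(u)$. Set
$$g_{\theta i}=\frac1D\int\{\mathbb I(X_i\le s)-P_i(s)\}y_i(u)\,d\pi_\theta,\qquad \nu_\theta=\frac1{Dm^{1/2}}\int\sum_iP_i(s)y_i(u)\,d\pi_\theta.$$
Then $m^{1/2}\widehat\omega=VM$, where $V=D/\widehat D$.

Symmetrization and the VC bound give $\mathbb E(\sup_\theta|Z_\theta|\mid\mathcal G)\le C$. For the process indexed by point masses at $(s,u)$, the squared $L^2$ distance is at most
$$C\{|\bar P(s)-\bar P(s')|+|\widehat F_Y(u)-\widehat F_Y(u')|\},\qquad \bar P=m^{-1}\textstyle\sum_iP_i.$$
This process has nets of bounded size. So does any fixed multiple of its closed absolutely convex hull, and one such multiple contains every $Z_\theta$.

By (3), $P_i(s)$ is a mixture of half-space indicators evaluated at $U_i$. Thus (V) gives $\sup_\theta|\nu_\theta|\le m^{1/2}b_n+O_p(1)$ uniformly in null $j$, which verifies (b). Property (V) also applies to the covariance kernel
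$$m^{-1}\sum_iP_i(s\wedge s')\{1-P_i(s\vee s')\}y_i(u)y_i(u').$$
Hence $\sigma^2=\sigma_j^2+o_p(1)$ uniformly, where the population value $\sigma_j^2$ is the same for both subsamples. It is bounded away from zero. To see this, take $\pi_\theta$ proportional to Lebesgue measure in Example 3.1, and a point mass in Example 3.3. This completes (a).

For each $\eta>0$, $\Pr(|V-1|>\eta)\le Ce^{-c_\eta m}$. Since $\log p=o(m)$, Markov's inequality and a union bound show that, with probability tending to one,
$$\max_{j\in\mathbb H_0}\Pr(|V-1|>\eta\mid\mathcal G)\le e^{-c_\eta m/2}. \tag{A.7}$$
Let $\widetilde V$ be $V$ truncated to $[1/2,2]$, and put $R=(\widetilde V-1)M$. Obtain $R^{(i)}$ by replacing $X_i$ with zero. This changes $\widetilde V$ by $O(m^{-1})$ and $M$ by $O(m^{-1/2})$, so
$$m^{1/2}|R-R^{(i)}|\le C\{|\widetilde V-1|+m^{-1/2}(M+1)\}\le C'.$$
Bounded differences give $\Pr(M>x\mid\mathcal G)\le e^{-cx^2}$ for $x\ge t$. With (A.7), this verifies (c). The truncation changes the statistic with conditional probability at most $e^{-cm}$, which is negligible relative to the lemma's lower bound.

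*Example 3.2.* Hoeffding's inequality for U-statistics gives (A.6). Decompose the sample Kendall correlation as
$$\widehat\tau=\tau+\frac2m\sum_i\{k_j(X_i,Y_i)-\tau\}+Q,$$
where $Q$ is a degenerate U-statistic of order two with bounded kernel. Apply the lemma separately to $\pm m^{1/2}\widehat\tau$, with a single index $\theta$ and
$$g_i=\pm2[k_j(X_i,Y_i)-\mathbb E\{k_j(X_i,Y_i)\mid U_i\}],\qquad R=\pm m^{1/2}Q.$$
The conditional mean of $k_j$ is a mixture of functions $\operatorname{sgn}(\boldsymbol\lambda^\top\mathbf F-s)\operatorname{sgn}(Y-u)$, so (V) gives (b). Hoeffding's inequality and a union bound give $\sigma^2=\sigma_j^2+o_p(1)$ uniformly, with $\sigma_j^2=4\mathbb E\operatorname{var}(k_j\mid U)$. This gives (a).

For such $Q$, $\Pr(m|Q|>x)\le Ce^{-cx}$ (Arcones and Giné 1993, Proposition 2.3). Therefore
$$\Pr\{|R|>\delta(\log p)^{1/2}\}\le C\exp\{-c\delta(m\log p)^{1/2}\}.$$
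Define $R^{(i)}$ by deleting all terms involving observation $i$. Given that observation, $m^{1/2}(R-R^{(i)})$ is an average of bounded independent centered variables. Its absolute value exceeds $\delta$ with probability at most $2e^{-c\delta^2m}$. Both exponents dominate $\log p$, so the argument for (A.7) gives (c) for all $j$ and $i$. Adding the two tails preserves their common limiting ratio.

*Completion.* A diagonal argument gives $\mathcal G$-measurable events, of probability tending to one, on which all the preceding estimates hold uniformly. Lemma A.2 applies along every sequence of realizations in these events, null indices, and thresholds $t\in[\underline t,\bar t]$, where $\underline t=c_0(\log p)^{1/2}$.

Monotonicity makes its conclusion uniform in $y$. This proves Condition 2(iii), with $F_{jt}$ the law of $t+\sigma_j^2E/t$ and $E$ standard exponential. For small $c_0$, the lemma also gives $H_{j1}(\underline t)H_{j2}(\underline t)\ge p^{-\zeta/2}$. Condition 2(ii) follows, and Theorem 1 applies. □

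We turn to Section 3.3. In Models A and C the null $W_j$ are iid. In Model A this holds because the conditional law of a null sample correlation does not depend on $Y$. In Model B,
$$T_{jk}=|n_k^{1/2}b_n+\rho^{1/2}Z_k+sN_{jk}|,\qquad s^2=1-\rho,$$
for independent standard normal $Z_k$ and $N_{jk}$. We condition on $(Z_1,Z_2)$ and write $\nu_k=|n_k^{1/2}b_n+\rho^{1/2}Z_k|$. Unconditional conclusions follow by dominated convergence. Let $G_\pm(t)=\Pr(\pm W_j\ge t)$ for null $j$.

**Lemma A.3.** Assume (S), and let $\varrho\in[1,\infty]$.

(i) Suppose that for each $x>0$ there are thresholds $t$ with $p_0G_+(t)\sim xp_1$ and $\liminf G_+(t)/G_-(t)\ge\varrho$. Then $\mathrm{FDP}\ge\min(1,\alpha\varrho)-o_p(1)$.

(ii) Suppose that for each $x>0$, $G_+(t)/G_-(t)\le\varrho+o(1)$ uniformly over $xp_1\le p_0G_+(t)\le2d$. Then $\mathrm{FDP}\le\alpha\varrho+o_p(1)$.

*Proof.* Use Lemma A.1 with $M=p_1$. By (S), any positive threshold passed by a null is passed by every informative predictor. In (i), $t$ is therefore admissible with probability tending to one if $x/\varrho<\alpha(1+x)$, and (A.1) applies.

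In (ii), the cap gives $p_0G_+(L)\le2d$ with probability tending to one. If $p_0G_+(L)<xp_1$, the FDP is at most $x+o_p(1)$. Otherwise $N_+(L)\le\{\varrho+o_p(1)\}N_-(L)$, and (1) applies. Let $x\downarrow0$. □

We record the required tail facts. In Model A, $\varphi_k(x)\propto(1-x^2/m)^{(m-4)/2}$ on $[0,m^{1/2})$, where $m=n_k\ge8$. Put
$$q_k(x)=-(\log\varphi_k)'(x)=\frac{(m-4)x}{m-x^2}.$$
Integration by parts gives $H_k(x)=\varphi_k(x)/q_k(x)-\int_x^{\sqrt m}\varphi_kq_k'/q_k^2$. Since $0\le q_k'/q_k^2\le4/x^2$ on this interval,
$$q_k(x)\le h_k(x)\le q_k(x)(1+4/x^2). \tag{A.8}$$
The log likelihood ratio $\Lambda=\log(\varphi_1/\varphi_2)$ has $\Lambda(0)\to0$ and
$$\Lambda'(x)=x(x^2-4)w(x),\qquad w(x)=\frac{n_1-n_2}{(n_1-x^2)(n_2-x^2)}. \tag{A.9}$$
The function $w$ is positive and increasing, so $\Lambda(x)-\Lambda(0)\ge w(2)(x^4/4-2x^2)$. As $\Lambda$ decreases on $[0,2]$ and increases afterward, $\Lambda(x)\ge\Lambda(y)$ whenever $3\le x<n_2^{1/2}$ and $0\le y\le x$.

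In Model B, Mills' ratio gives
$$h_k(x)=(x-\nu_k)/s^2+O(1/x),\qquad x\ge\max(1,2\nu_k). \tag{A.10}$$
If $\rho=0$, then up to a constant $\Lambda(x)=\log\cosh(\nu_1x)-\log\cosh(\nu_2x)$, which is nondecreasing.

In both models $H_k(x)\le e^{-x^2/8}$, provided that $x\ge2\nu_k$ in Model B. Also,
$$\Pr(T_{j1}>T_{j2}\ge u)\ge H_1(2u)\{H_2(u)-H_2(2u)\}\ge e^{-Cu^2} \tag{A.11}$$
as $u\to\infty$, provided that $u\le n_2^{1/2}/4$ in Model A and $u\ge2\max_k\nu_k$ in Model B.

**Proof of Theorem 3.** (i) Each level set of $f$ meets each ray in the open quadrant at most once, so $G_+$ is continuous. Also, $G_+(0+)$ is bounded away from zero. Choose $t$ so that $p_0G_+(t)/p_1$ equals any prescribed positive constant.

Take $u=c'n^{1/2}$ in Model A. In Model B take $u=c'(\log p)^{1/2}$, and require $c\le c'/2$. For small $c'$, the bound (A.11) is of larger order than $p_1/p$. It follows that $f(u,u)<t$. Hence
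$$x(y):=\inf\{x\ge y:f(x,y)\ge t\}\ge u\qquad\text{for every }y\ge0.$$
By symmetry and monotonicity of $f$,
$$G_+(t)=\int\varphi_2(y)H_1\{x(y)\}\,dy,\qquad G_-(t)=\int\varphi_1(y)H_2\{x(y)\}\,dy.$$
Wherever the second integrand is positive, the ratio of the integrands at $x=x(y)$ is
$$e^{\Lambda(x)-\Lambda(y)}\,\frac{h_2(x)}{h_1(x)}\ge\frac{h_2(x)}{h_1(x)}.$$

In Model A, (A.8) bounds this below by $\{1-o(1)\}\{1+u^2(n_2^{-1}-n_1^{-1})\}$, which tends to $1+\kappa c'^2$.

In Model B, put $u'=3(\log p)^{1/2}$. Values $x(y)>u'$ contribute at most $1/p=o\{G_+(t)\}$ to $G_-(t)$. For the other values, (A.10) bounds the ratio below by $1+(\nu_1-\nu_2)/u'-o(1)$, and $(\nu_1-\nu_2)/u'$ is a positive constant.

In both cases Lemma A.3(i) applies with some $\varrho>1$ that does not depend on $f$.

(ii) For the minimum, $G_+(t)=\int_t^\infty h_2H_1H_2$ and $G_-(t)=\int_t^\infty h_1H_1H_2$. If $xp_1\le p_0G_+(t)\le2d$, then (A.11) and the upper tail bound give $t\asymp(\log p)^{1/2}$. The integrals beyond $u'$ are at most $1/p$. On $[t,u']$, (A.8) or (A.10) gives $h_2/h_1\to1$ uniformly. Both parts of Lemma A.3 apply with $\varrho=1$. □

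**Proof of Theorem 4.** For the maximum, $H_1(1-H_2)\le G_+\le H_1$, and the same holds for $G_-$ with the indices exchanged. Thus $G_+/G_-\sim H_1/H_2$ whenever both tails tend to zero.

(i) In Model A, $p_0G_+(t)=xp_1$ implies $t^2\sim2\ell$, by (A.8). Equations (A.8)–(A.9) give
$$\log\frac{H_1(t)}{H_2(t)}=\Lambda(t)+o(1)=\{1+o(1)\}\frac{t^4}4\Big(\frac1{n_2}-\frac1{n_1}\Big)+o(1)\to\kappa\chi.$$
For smaller diverging $t$, the upper limit is at most $\kappa\chi$. For bounded $t$, weak convergence gives $G_+/G_-\to1$. Lemma A.3 proves the claim.

In Model C, let each class have $N=m/2$ observations. The Gnedenko–Korolyuk formula states that
$$\Pr(\widehat\omega\ge l/N)=2\sum_{i\ge1}(-1)^{i+1}\binom{2N}{N-il}\Big/\binom{2N}{N}.$$
For $1\ll t\ll m^{1/2}$, Stirling's formula shows that the first term dominates and that
$$H_k(t)\sim2\exp\{-m\mathcal I(t/m^{1/2})\},$$
where
$$\mathcal I(z)=\tfrac12\{(1+z)\log(1+z)+(1-z)\log(1-z)\}=\frac{z^2}2+\frac{z^4}{12}+O(z^6).$$
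Rounding $t$ to the lattice changes the exponent by $O(t/m^{1/2})=o(1)$. Hence thresholds with $p_0G_+(t)\sim xp_1$ exist. They satisfy $t^2\sim2\ell$ and $\log(H_1/H_2)\to\kappa\chi/3$. Apply Lemma A.3(i).

(ii) and (iii). In Model B, the relevant thresholds satisfy $t\asymp(\log p)^{1/2}$ and $\nu_k=o(t)$. The tail $H_k(t)$ lies between $\bar\Phi\{(t-\nu_k)/s\}$ and twice that value, where $\bar\Phi$ is the standard normal tail. If $\nu_1\ge\nu_2$, it follows that
$$\log\{H_1(t)/H_2(t)\}\ge(\nu_1-\nu_2)(t-\nu_1)/s^2-\log2.$$
This diverges in case (ii). In case (iii) it diverges on $\{|Z_1|>|Z_2|\}$, which has probability $1/2$. Apply Lemma A.3(i) with $\varrho=\infty$. □

## References

Arcones, M. A., and Giné, E. (1993), "Limit Theorems for U-Processes," *The Annals of Probability*, 21, 1494–1542.

Barber, R. F., and Candès, E. J. (2015), "Controlling the False Discovery Rate via Knockoffs," *The Annals of Statistics*, 43, 2055–2085.

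Chen, L. H. Y., Fang, X., and Shao, Q.-M. (2013), "From Stein Identities to Moderate Deviations," *The Annals of Probability*, 41, 262–293.

Dai, C., Lin, B., Xing, X., and Liu, J. S. (2023), "False Discovery Rate Control via Data Splitting," *Journal of the American Statistical Association*, 118, 2503–2520.

Fan, J., Hall, P., and Yao, Q. (2007), "To How Many Simultaneous Hypothesis Tests Can Normal, Student's t or Bootstrap Calibration Be Applied?" *Journal of the American Statistical Association*, 102, 1282–1288.

Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space," *Journal of the Royal Statistical Society*, Series B, 70, 849–911.

Guo, X., Ren, H., Zou, C., and Li, R. (2023), "Threshold Selection in Feature Screening for Error Rate Control," *Journal of the American Statistical Association*, doi:10.1080/01621459.2021.2011735.

Guo, Y., Lin, B., and Liu, J. S. (2026), "PRADAS: PRior-Assisted DAta Splitting for False Discovery Rate Control," arXiv:2604.19517.

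Ke, Z. T., Liu, J. S., and Ma, Y. (2024), "Power of Knockoff: The Impact of Ranking Algorithm, Augmented Design, and Symmetric Statistic," *Journal of Machine Learning Research*, 25.

Klein, T., and Rio, E. (2005), "Concentration Around the Mean for Maxima of Empirical Processes," *The Annals of Probability*, 33, 1060–1077.

Li, G., Peng, H., Zhang, J., and Zhu, L. (2012), "Robust Rank Correlation Based Screening," *The Annals of Statistics*, 40, 1846–1877.

Li, R., Zhong, W., and Zhu, L. (2012), "Feature Screening via Distance Correlation Learning," *Journal of the American Statistical Association*, 107, 1129–1139.

Liu, W., and Shao, Q.-M. (2014), "Phase Transition and Regularized Bootstrap in Large-Scale t-Tests with False Discovery Rate Control," *The Annals of Statistics*, 42, 2003–2025.

Mai, Q., and Zou, H. (2013), "The Kolmogorov Filter for Variable Screening in High-Dimensional Binary Classification," *Biometrika*, 100, 229–234.

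Stout, W. F. (1974), *Almost Sure Convergence*, New York: Academic Press.

Tong, Z., Cai, Z., Yang, S., and Li, R. (2023), "Model-Free Conditional Feature Screening with FDR Control," *Journal of the American Statistical Association*, 118, 2575–2587.

Zhang, X. (2026), "Mirror and Knockoff+ Thresholds Under Dependence," arXiv:2607.17084.

Zou, C., Ren, H., Guo, X., and Li, R. (2020), "A New Procedure for Controlling False Discovery Rate in Large-Scale t-tests," arXiv:2002.12548.
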